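# Adaptive Finite-time and Fixed-time Regulation of Analytic Plants of Unknown Order by One Output Feedback with Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unknown plant is assumed to lie in a countable union of compact, smoothly parameterized families of analytic control-affine systems. Each plant is observable, zero-state observable, unboundedness observable in both time directions, stabilizable by state feedback when known, and has a minimal linearization. It is proved that one continuous time-invariant output feedback with two scalar states makes all the closed loops globally output finite-time stable. Matching, linear parameterization, identifiability and excitation are not required, nor is knowledge of the order, the control direction or a parameter bound. If the plants can be steered arbitrarily fast and satisfy a uniform observability condition for large states, the convergence is fixed-time. In particular, one controller regulates in fixed time every minimal linear plant with given numbers of inputs and outputs. The time bound depends on the plant, which is shown to be unavoidable. These are existence results for exact measurements.

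## I. Introduction

Many regulation tasks require the state of an uncertain plant to become exactly zero after a finite time, or after a fixed time that does not depend on the initial conditions. The adjustable variables of the controller only have to stay bounded. Zimenko, Efimov and Polyakov [1] therefore formulated adaptive regulation as output finite-time stability (OFTS) or output fixed-time stability (OFxTS) of the closed loop. They posed the problem for a general parameterized plant and noted that it was open. Their design covers

$$\dot x=Ax+B(\phi(x)^T\theta+u)\tag{1}$$

with measured state, known $A,B,\phi$, growth conditions on $\phi$ and, in the fixed-time case, a known bound on $\theta$.

Other adaptive finite-time and fixed-time designs use a triangular structure [2]–[4], time-varying gains [5], or interval excitation for linear plants with measured state [6]. The hybrid scheme [7] treats general linearly parameterized plants without excitation, but it needs the state and gives asymptotic convergence.

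Universal controllers need much less information. Nussbaum [8] removed the knowledge of the control direction. Mårtensson [9] showed that, for linear plants, the order of a stabilizing regulator is enough; see [10] for a nonlinear extension. Their convergence is again asymptotic. For a known nonlinear plant, general output feedback theorems are local [11] or semiglobal [12], [13], and unobserved finite escape can make a global solution impossible [14].

The present paper solves the adaptive finite-time regulation problem globally and by output feedback for analytic control-affine plants. Apart from the regularity of the family, the hypotheses concern each plant separately: a minimal linearization, observability properties and stabilizability by state feedback. The stabilizing feedbacks need not depend continuously on the parameter. The controller is continuous and time-invariant, and it has two states, whatever the order of the plant and the number of parameters. Its initial state is arbitrary. Two further hypotheses, fast steering and uniform observability of large states, give fixed-time convergence. Output stability is essential here, since asymptotic stability of the whole closed loop is in general unattainable.

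Several ideas are borrowed. They are the search by a monotone variable [8], [9], the concatenation of dead-beat controllers [15], the alternation of probing and control [11], [13], [16], second-order effects that do not depend on the control direction [17], and the iteration of ever faster feedbacks [18]. Lemma 1 is a parametric version of the uniqueness of minimal realizations [19], and Lemma 4 uses covers of the kind known in dimension theory [20]. The main new steps are the continuous gluing of unrelated stabilizing feedbacks and an adaptation law that runs infinitely many dead-beat controllers while keeping solutions unique and bounded.

Section II fixes the notation, and Section III collects a definition and two known theorems. Section IV constructs the controller, proves the main result (Theorem 3), and gives examples and limitations. Section V concludes.

## II. Notation

- $|\cdot|$ is the Euclidean norm or the induced matrix norm.
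- $B_r$ and $\bar B_r$ are the open and closed balls of radius $r$ centered at the origin.
- $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions.
- Inputs are measurable and locally bounded.
- A feedback *steers $D$ into $D'$ in time $T$* if all closed-loop solutions starting in $D$ exist on $[0,T]$ and lie in $D'$ at time $T$.
- $\psi\ge0$ is a fixed smooth function with compact support in $(0,1)$ and integral one, and $\psi_\mu(t)=\psi(t/\mu)/\mu$.

## III. Preliminaries

Consider $\dot X=F(X)$, $Y=H(X)$, where $F$ and $H$ are continuous and vanish at the origin, and solutions are unique in forward time.

**Definition 1 [1].** *The system is output globally asymptotically stable (oGAS) if it is forward complete and $|Y(t)|\le\beta(|X(0)|,t)$ for some $\beta\in\mathcal{KL}$. It is OFTS if, in addition, each solution has a finite settling time after which $Y=0$. It is OFxTS if these times are bounded over all initial states.*

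A system $\dot X=F(X,u)$, $Y=H(X)$ is *unboundedness observable* (UO) if every solution with a finite escape time has an unbounded output.

**Theorem 1 [21].** *Let $F$ and $H$ be locally Lipschitz and let the system be UO. Then there are a smooth proper function $V\ge0$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that*
$$DV(X)F(X,u)\le V(X)+\alpha_1(|u|)+\alpha_2(|H(X)|).$$

The next statement is the classical upper semicontinuity of solution sets. It does not require uniqueness.

**Theorem 2 [22].** *Let $F(t,X)$ be continuous. Suppose that all solutions of $\dot X=F(t,X)$ starting in a compact set exist on $[0,T]$ and end in an open set $O$. Then they lie in some ball $\bar B_R$. Existence on $[0,T]$ and arrival in $O$ persist for every Carathéodory right-hand side that is uniformly close enough to $F$ on $[0,T]\times\bar B_{R+1}$.*

## IV. Main result

Fix the numbers $m$ of inputs and $p$ of outputs. A *class* is a family of plants

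$$\dot x=f(x,\theta)+G(x,\theta)u,\qquad y=h(x,\theta),\qquad\theta\in\Theta,\tag{2}$$

where $x\in\mathbb R^n$ and $\Theta\subset\mathbb R^q$ is compact. The maps $f,G,h$ are $C^\infty$ on $\mathbb R^n\times\mathbb R^q$. For $\theta\in\Theta$ they are real analytic in $x$, with $f(0,\theta)=0$ and $h(0,\theta)=0$.

The unknown plant belongs to a countable union $\mathcal P=\mathcal P_1\cup\mathcal P_2\cup\cdots$ of classes. The data $n,q,f,G,h,\Theta$ may change from class to class, and classes may be repeated. Thus the order may be unknown, and the parameter may range over any open or closed set.

Every plant in $\mathcal P$ satisfies the following assumptions.

**(A.1)** Its linearization $(A,B,C)$ at the origin is controllable and observable.

**(A.2)** Any two distinct states produce different outputs under some input. Moreover, $u=0$ and $y=0$ on an interval of positive length imply $x=0$ there.

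**(A.3)** The plant and its time reversal are UO.

**(A.4)** For all $r,\varepsilon>0$, some continuous feedback $u=\kappa(t,x)$ with $\kappa(t,0)=0$ steers $\bar B_r$ into $B_\varepsilon$ in some time $T>0$.

If $y=x$, then (A.2) and (A.3) are automatic. Assumption (A.4) holds if the plant is globally asymptotically stabilizable by a continuous state feedback vanishing at the origin.

Two more assumptions are used only for fixed-time convergence.

**(A.5)** The time $T$ in (A.4) can be taken arbitrarily small.

**(A.6)** Each class has a locally Lipschitz $\gamma\in\mathcal K$ with the following property. For every $\tau>0$ there is $s>0$ such that every solution on $[0,\tau]$ of a plant in the class with $|u|\le s$ and $\int_0^\tau\gamma(|y|)\,dt\le s$ meets $\bar B_{1/s}$.

Assumption (A.6) is also automatic for $y=x$.

The controller will have the form

$$\begin{bmatrix}u\\ \dot z\end{bmatrix}=g(w,y,z),\qquad \dot w=\max\{\sigma(w),\rho(|(y,z)|)\},\qquad z,w\in\mathbb R.\tag{3}$$

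The variable $z$ is a memory, and $w$ is a clock that large signals accelerate. Write

$$\xi=(x,z),\qquad\eta=(y,z),\qquad v=(u,\dot z).$$

The map $g$ is assembled from pieces of the following kind.

**Definition 2.** *A block for a class, with duration $\tau$, radius $r$ and bound $M$, is a continuous feedback $v=\pi(t,\eta)$, $t\in[0,\tau]$, such that:*

1. *$|\pi|\le M$, and $\pi=0$ whenever $\eta=0$, $|\eta|\ge M$ or $t\in\{0,\tau\}$;*
2. *every $t<\tau$ has a right neighborhood on which $\pi$ is uniformly Lipschitz in $\eta$;*
3. *for every plant of the class, each solution with $|\xi(0)|\le r$ exists on $[0,\tau]$ and satisfies $|\eta|\le M$ and $\xi(\tau)=0$.*

A block remains a block if $M$ is increased. Subsections A–C construct blocks for one fixed class, and Subsection D combines them.

### A. Indistinguishable Plants

Write $(x,\theta)\sim(x',\theta')$, and call the pairs *equivalent*, if under every polynomial input the two outputs have the same derivatives of all orders at $t=0$. This is a closed equivalence relation. Write $\theta\approx\theta'$ if $(0,\theta)\sim(0,\theta')$.

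**Lemma 1.**

*(a) Under any input, forward or backward in time, solutions from equivalent pairs have the same interval of existence and the same output, and they remain equivalent.*

*(b) If $(x,\theta)\sim(x',\theta')$, then $\theta\approx\theta'$.*

*(c) If $\theta\approx\theta'$, then for each $x$ there is exactly one $x'=\Psi(x,\theta,\theta')$ with $(x,\theta)\sim(x',\theta')$. The map $\Psi$ is continuous, and $\Psi(0,\theta,\theta')=0$.*

**Proof of Lemma 1.** (a) Under a polynomial input both outputs are analytic in time, so they agree while both exist. Since (2) is affine in $u$, approximation in $L^1$ extends this to every input. If one solution escaped before the other, its output would stay bounded, contrary to (A.3). Appending an arbitrary polynomial input in the same time direction shows that the states reached are equivalent.

(b) By (A.4) and the local controllability implied by (A.1), some input takes $x$ exactly to zero in the plant $\theta$. It takes $x'$ to a state $x''$ with $(0,\theta)\sim(x'',\theta')$. This state gives zero output under zero input, so $x''=0$ by (A.2).

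(c) Uniqueness follows from (a) and (A.2), and it gives $\Psi(0,\theta,\theta')=0$.

Fix $(x_1,\theta_1)$. Take an input $u_0$ on $[0,T]$ that brings $x_1$ to zero by the time $T-1$ and vanishes afterwards. For $c\in\mathbb R^n$, let $X(c,\theta)$ be the value at time $0$ of the solution with $x(T)=0$ and input $u_0+\sum_ic_iu_i$. By (A.1), inputs $u_i$ supported in $[T-1,T]$ can be chosen so that $\partial_cX(0,\theta_1)$ is invertible.

The implicit function theorem gives a continuous $c(x,\theta)$ near $(x_1,\theta_1)$ with $X(c(x,\theta),\theta)=x$. Apply (a) backward from $(0,\theta)\sim(0,\theta')$. It shows that $X(c(x,\theta),\theta')$ exists and equals $\Psi(x,\theta,\theta')$. This proves existence and continuity. $\blacksquare$

The controller must not excite a plant that is already at rest. It will therefore probe with inputs proportional to the output.

Consider the derivatives $y_i^{(k)}(0)$, $k\ge0$, under the feedbacks $u=U(t)y$, where $U$ is any polynomial matrix. They are smooth functions of $(x,\theta)$ that vanish at $x=0$. Let $\mathcal F$ be their linear span. An *exponential sum* is a map

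$$\sum_{\nu=1}^Qc_\nu\big(e^{\varphi_\nu(x,\theta)}-1\big),\qquad c_\nu\in\mathbb R^m,\quad\varphi_\nu\in\mathcal F.\tag{4}$$

**Lemma 2.** *Exponential sums take equal values at equivalent pairs. Conversely, let $\Theta'\subset\Theta$ be compact. Every continuous map $\bar B_R\times\Theta'\to\mathbb R^m$ that takes equal values at equivalent pairs and vanishes at $x=0$ is a uniform limit of exponential sums.*

**Proof of Lemma 2.** The first claim follows from Lemma 1(a).

Suppose that all $\varphi\in\mathcal F$ agree at $(x,\theta)$ and $(x',\theta')$. By analyticity and approximation, the outputs under $u=U(t)y$ agree for every bounded measurable $U$ while both exist. If the common output for $U=0$ is identically zero, then $x=x'=0$ by (A.2).

Otherwise this output is nonzero at every small $t_1>0$. Use $U=0$ until $t_1$. For a short time after $t_1$, any polynomial input $u$ to the first plant can be written as $Uy$ with $U=uy^T/|y|^2$. Under this $U$ the second plant has the same output, and hence the same input. So the pairs reached at $t_1$ are equivalent. Letting $t_1\to0$ gives $(x,\theta)\sim(x',\theta')$.

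Hence the given map is constant on each set on which all $\varphi\in\mathcal F$ are constant. The span of the functions $e^\varphi$ is an algebra containing the constants. The Stone–Weierstrass theorem gives approximants $\sum c_\nu e^{\varphi_\nu}$. Their values $\sum c_\nu$ at $x=0$ tend to zero and can be subtracted. $\blacksquare$

**Definition 3.** *A continuous map $\kappa(x,\theta)$ is admissible if it is locally Lipschitz in $x$ uniformly in $\theta$, vanishes at $x=0$, and takes equal values at equivalent pairs. A schedule of duration $T$ is a feedback*
$$u=\sum_\nu\mathbf 1_{[t_\nu(\theta),\,t'_\nu(\theta))}(t)\,\kappa_\nu(x,\theta),\qquad t\in[0,T],$$
*with finitely many admissible $\kappa_\nu$. The times $t_\nu\le t'_\nu$ are continuous in $\theta$ and take equal values at $\theta\approx\theta'$.*

A schedule uses $x$ and $\theta$. Lemma 5 will show that an output feedback can imitate it.

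### B. Steering Near the Origin

**Lemma 3.** *Let $\tau>0$.*

*(a) For every $M>0$ there is a block with duration $\tau$, bound $M$ and some positive radius.*

*(b) There is $r_*\in(0,1]$ such that, for every $\varepsilon>0$, some schedule of duration at most $\tau$ steers $\bar B_{r_*}$ into $B_\varepsilon$ for all $\theta$, with trajectories in $\bar B_1$.*

**Proof of Lemma 3.** For all sufficiently small $\delta>0$ we construct two feedbacks on $[0,\delta]$. In both cases the gain is at most $P$, and the transition matrix of the linearized closed loop satisfies

$$|\Phi(\delta,0)|\le\tfrac14,\qquad|\Phi(t,t')|\le P\quad(t'\le t),\qquad P=\delta^{-N},\tag{5}$$

with $N$ independent of $\delta$ and $\theta$.

*Step 1: an output feedback.* Let $b=A^kB_i$ be a column of the controllability matrix, and let $c=C_jA^l$ be a row of the observability matrix. Consider three operations on the linearized plant, each of length $\mu$. Inputs that are not listed are zero.

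| Operation | Feedback | Limit of the transition map as $\mu\to0$ |
|---|---|---|
| erase | $\dot z=-\mu^{-1}\psi_\mu(t)z$ | $(x,z)\mapsto(x,0)$ |
| read | $\dot z=(-1)^l\psi_\mu^{(l)}(t)y_j$ | $(x,z)\mapsto(x,z+cx)$ |
| write | $u_i=\pm a\,\psi_\mu^{(k)}(t)z$ | $(x,z)\mapsto(x\pm a\,bz,z)$ |

The first operation multiplies $z$ by $e^{-1/\mu}$. The other two limits follow by integration by parts. All limits are uniform in $\theta$, and none of the feedbacks depends on $\theta$.

Performing erase, read and write once with each sign multiplies $x$, in the limit, by

$$(I-a\,bc)(I+a\,bc)=I-a^2(bb^T)(c^Tc).$$

Here we used that $cb=b^Tc^T$ is a scalar. Doing this for all pairs $(b,c)$ gives

$$S=I-a^2W_cW_o+O(a^4),\qquad W_c=\sum_b bb^T,\quad W_o=\sum_c c^Tc.$$

By (A.1) and compactness, $W_c$ and $W_o$ are uniformly positive definite. Since
$$W_o^{1/2}SW_o^{-1/2}=I-a^2W_o^{1/2}W_cW_o^{1/2}+O(a^4),$$
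we can fix $a>0$ and an integer $\nu$ such that $|S^\nu|\le1/8$ for all $\theta$.

Repeat the sequence $\nu$ times and end with an erase. This is a fixed number $Q$ of operations; put $\mu=\delta/Q$. The result is a feedback $v=K(t)\eta$, with $K$ continuous and zero at both ends. It satisfies the first bound in (5) for small $\delta$. Within each operation, the gain and the transition matrices are $O(\mu^{-n})$. This gives the remaining bounds.

*Step 2: an admissible feedback.* Put $\lambda=\delta^{-2}$ and

$$W=\int_0^\infty e^{-(A+\lambda I)t}BB^Te^{-(A+\lambda I)^Tt}\,dt,\qquad L=-B^TW^{-1}.$$

Taylor expansion on $[0,1/\lambda]$ and controllability give $c_1\lambda^{1-2n}I\le W\le c_2I$, with positive constants independent of $\theta$. Moreover,
$$(A+BL)W+W(A+BL)^T=-2\lambda W-BB^T.$$
Hence

$$|e^{(A+BL)t}|\le c_3\lambda^ne^{-\lambda t}.\tag{6}$$

Let $\mathcal O$ be the observability matrix and $\mathcal O^+=(\mathcal O^T\mathcal O)^{-1}\mathcal O^T$. Let $Y(x,\theta)$ collect $y,\dots,y^{(n-1)}$ under zero input, so that $Y=\mathcal Ox+O(|x|^2)$. By (6), the feedback $u=L\mathcal O^+Y(x,\theta)$ satisfies (5).

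This feedback is admissible. Indeed, if $\theta\approx\theta'$, the two linearizations have the same input-output map and are therefore similar. The product $L\mathcal O^+$ is invariant under similarity, and $Y$ takes equal values at equivalent pairs.

*Step 3: iteration.* Increase $N$ so that, in both cases, the nonlinear remainder of the closed loop is at most $P|\xi|^2$ on the unit ball. In the second case, read $x$ for $\xi$.

Let $|\xi(0)|\le r\le1/(16P^4)$. As long as $|\xi|\le2Pr$, variation of constants gives
$$|\xi(t)-\Phi(t,0)\xi(0)|\le4P^4r^2\le r/4.$$
Hence $|\xi|\le2Pr$ on all of $[0,\delta]$, and $|\xi(\delta)|\le r/2$.

Use consecutive stages of lengths $\delta_k=\bar\delta/(k(k+1))$, $k\ge1$, with $\bar\delta\le\tau$ small. Their total length is $\bar\delta$. Put $P_k=\delta_k^{-N}$ and $r_k=2^{1-k}r$. Since $P_k$ grows polynomially, $16P_k^4r_k\le1$ holds for all $k$ when $r$ is small. Stage $k$ then takes $\bar B_{r_k}$ into $\bar B_{r_{k+1}}$. Finitely many stages of the second feedback prove (b).

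For (a), use all stages of the first feedback. On stage $k$ we have $|\eta|\le c_4P_kr_k$. Multiply the feedback by a Lipschitz cutoff that equals one on this ball and zero outside its double. The result is bounded by $2c_4P_k^2r_k$, which tends to zero. It therefore extends continuously by zero to $[\bar\delta,\tau]$, and $\xi(\bar\delta)=0$. For small $r$, all these bounds are below $M$. $\blacksquare$

### B′. Steering from Large Balls

The feedbacks in (A.4) for different parameters cannot in general be interpolated. Instead, they will be run one after another, for times that depend continuously on $\theta$. An interrupted run may enlarge the state. The next proof shows that $q+1$ rounds suffice for one complete run.

**Lemma 4.** *For all $r,\varepsilon>0$, some schedule steers $\bar B_r$ into $B_\varepsilon$ for all $\theta\in\Theta$. Under (A.5), its duration can be taken arbitrarily small.*

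**Proof of Lemma 4.** Fix $\tau>0$ and take $r_*$ from Lemma 3(b). List as $o_k(\theta)$ the output derivatives at $t=0$, from $x=0$, under polynomial inputs with rational coefficients. For sufficiently small weights $c_k>0$,
$$d(\theta,\theta')=\sum_kc_k|o_k(\theta)-o_k(\theta')|$$
is a Lipschitz pseudometric on $\Theta$. It vanishes exactly when $\theta\approx\theta'$.

*Step 1: one parameter and its neighbors.* Fix $\theta_0$ and $R>0$. The set $E=\{\theta:\theta\approx\theta_0\}$ is compact. By Lemma 1(c), there are $R',\varepsilon'>0$ such that, for all $\theta\in E$,
$$\Psi(\bar B_R,\theta,\theta_0)\subset\bar B_{R'},\qquad\Psi(B_{\varepsilon'},\theta_0,\theta)\subset B_{r_*}.$$

By (A.4), some feedback steers $\bar B_{R'}$ into $B_{\varepsilon'}$ in the plant $\theta_0$. Apply Theorem 2 and Lemma 2 with $\Theta'=\{\theta_0\}$. They allow us to take this feedback to be an exponential sum on each interval of a finite time grid.

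The feedback is then a schedule defined for all $\theta$. By Lemmas 1(a) and 2, it steers $\bar B_R$ into $B_{r_*}$ for every $\theta\in E$. By continuity and compactness, it does so whenever $d(\theta,\theta_0)\le2s$, for some $s>0$, with uniformly bounded trajectories. Under (A.5) we take its duration at most $\tau$.

*Step 2: the rounds.* Put $r_0=r$. For $i=0,\dots,q$ in turn, apply Step 1 with $R=r_i$ and extract a finite cover of $\Theta$ by sets
$$\{d_{i\nu}<s_{i\nu}\},\qquad d_{i\nu}=d(\cdot,\theta_{i\nu}).$$
Schedule $(i,\nu)$ is valid on $\{d_{i\nu}\le2s_{i\nu}\}$. Let $r_{i+1}\ge\max\{1,r_i\}$ bound all the corresponding trajectories.

Next choose $s'_{i\nu}\in(s_{i\nu},2s_{i\nu})$ so that no $\theta$ lies on a sphere $\{d_{i\nu}=s'_{i\nu}\}$ in each of the $q+1$ rounds. Almost every choice works, because each of the finitely many maps
$$\theta\mapsto(d_{0\nu_0}(\theta),\dots,d_{q\nu_q}(\theta))$$
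is Lipschitz on a subset of $\mathbb R^q$, and so has an image of measure zero in $\mathbb R^{q+1}$.

Define
$$D_{i\nu}=\max\Big\{0,\ \min\big\{s'_{i\nu}-d_{i\nu},\ \min_{\nu'<\nu}(d_{i\nu'}-s'_{i\nu'})\big\}\Big\},$$
where an empty minimum is $+\infty$. For given $\theta$ and $i$, at most one $D_{i\nu}(\theta)$ is positive. Exactly one is positive if $\theta$ lies on no sphere of round $i$. Thus $D_*=\min_\theta\max_{i,\nu}D_{i\nu}(\theta)>0$.

The functions $\lambda_{i\nu}=\min\{1,D_{i\nu}/D_*\}$ are continuous and invariant under $\approx$. For each $\theta$, at most one per round is nonzero, and at least one equals one.

*Step 3: concatenation.* Append to each schedule of round $i$ the schedule of Lemma 3(b) with a tolerance $\varepsilon_i$. Run the extended schedules in lexicographic order of $(i,\nu)$, each for the initial fraction $\lambda_{i\nu}(\theta)$ of its duration. Then apply $u=0$ until the time $T$, defined as $(q+1)\tau$ plus the sum over the rounds of the longest original duration.

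The result is a schedule, and $T$ does not depend on the $\varepsilon_i$. By induction, round $i$ starts in $\bar B_{r_i}$. Some round $i$ is run completely, and it ends in $B_{\varepsilon_i}$.

Choose $\varepsilon_q,\dots,\varepsilon_0$ in this order. The free plant and the closed loops of the rounds after $i$ vanish at the origin and have a common Lipschitz constant $L_i$ on $\bar B_1$. Take $\varepsilon_ie^{L_iT}<\min\{1,\varepsilon\}$. Then $|x(T)|<\varepsilon$. Under (A.5), $T\le2(q+1)\tau$. $\blacksquare$

### C. Realization by Output Feedback

**Lemma 5.** *For every $r>0$ there is a block of radius $r$. Under (A.5), its duration can be taken arbitrarily small.*

**Proof of Lemma 5.** Take a short block from Lemma 3(a) and denote its radius by $2\varepsilon$. Take a schedule from Lemma 4 that steers $\bar B_r$ into $B_\varepsilon$ in time $T$. By continuous dependence, its trajectories lie in some $\bar B_R$, and its endpoints form a compact subset of $B_\varepsilon$. All estimates below are uniform on $\bar B_{R+1}\times\Theta$.

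Average the schedule in time over each interval of a fine uniform grid. The averages are admissible by Lemma 1(b). Replace them by exponential sums, using Lemma 2. The time integral of the error, maximized over $x$, can be made arbitrarily small uniformly in $\theta$. By Gronwall's inequality, the new feedback $\tilde\kappa$ also steers $\bar B_r$ into $B_\varepsilon$, with trajectories in $B_{R+1}$.

Any $\varphi\in\mathcal F$ can be loaded into $z$. To add a term $y_i^{(k)}(0)$ associated with $u=U(t)y$, use three intervals of length $\mu'$:

1. Raise the output gain linearly from zero to $U(0)$.
2. Apply $u=U(t)y$ and $\dot z=(-1)^k\psi_{\mu'}^{(k)}(t)y_i$, with time measured from the start of this interval.
3. Lower the gain linearly to zero.

The increment of $z$ is $\int\psi_{\mu'}y_i^{(k)}dt$. As $\mu'\to0$, it tends uniformly to the required value, while the change of $x$ tends to zero. An erase followed by finitely many such operations, with the appropriate coefficients, therefore loads $\varphi(x,\theta)$. For bounded initial $z$ and any $\mu>0$, the loading time, the change of $x$ and the error in $z$ can all be made smaller than $\mu^2$.

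Subdivide the grid into steps of length $\mu$. Replace a step on which $\tilde\kappa$ equals (4) by the following cycle. For $\nu=1,\dots,Q$, load $\varphi_\nu$, and then apply for the time $\mu/Q$
$$u=\mu\,\psi_{\mu/Q}(t)\,c_\nu(e^z-1),\qquad\dot z=0.$$
This input is bounded independently of $\mu$. One cycle thus maps $x$ to
$$x+\mu\big(f(x,\theta)+G(x,\theta)\tilde\kappa(x,\theta)\big)+O(\mu^2).$$

This is Euler's method with a local error $O(\mu^2)$, so it converges uniformly as $\mu\to0$. After a final erase we have $|\xi|<2\varepsilon$, and the total duration tends to $T$.

The feedback obtained depends only on $(t,\eta)$. It is continuous, locally Lipschitz in $\eta$, and zero at $\eta=0$ and at both ends. Cut it off outside a ball containing all values of $\eta$ that occur, and append the short block. $\blacksquare$

### D. Adaptive Control Design

We first choose $\rho$. For each class, regard $\theta\in\mathbb R^q$ as a constant state and divide the right-hand side of (2) by $1+\operatorname{dist}(\theta,\Theta)(|f|+|G|)$. This changes nothing on $\Theta$ and excludes finite escape outside $\Theta$. By (A.3), Theorem 1 applies.

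Choose a smooth strictly increasing $\rho$ with $\rho(0)=0$ and $\rho(s)\ge s$. Require also that, for each $\ell$, it dominates on $[\ell,\infty)$ the function $\alpha_2$ of $\mathcal P_\ell$ and, under (A.6), its function $\gamma$. For each class there is then a constant $c$ with $\alpha_2\le c+\rho$ and $\gamma\le c\rho$.

Call a trajectory $\xi$ *$s$-quiet* on an interval if $|v|\le s$ and $\int\rho(|\eta|)\,dt\le s$ there.

**Lemma 6.** *The following statements hold uniformly over each class.*

*(a) For every $R$, the $R$-quiet trajectories of length at most $R$ that start in $\bar B_R$ are uniformly bounded.*

*(b) For all $R,\tau,\varepsilon>0$ there is $s>0$ such that every $s$-quiet trajectory with length in $[\tau,R]$ that starts in $\bar B_R$ stays in $\bar B_\varepsilon$.*

*(c) Under (A.6), for every $\tau>0$ there are $R,s>0$ such that every $s$-quiet trajectory of length $\tau$ meets $\bar B_R$.*

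**Proof of Lemma 6.** For (a), integrate $\dot V\le V+\alpha_1(R)+c+\rho(|\eta|)$ and use $|\dot z|\le R$.

If (b) failed, there would be counterexamples with $s\to0$. By (a) and compactness, a subsequence would converge on $[0,\tau]$ to a trajectory with $v=0$ and $\eta=0$. It is zero by (A.2). Continuous dependence then gives uniform convergence to zero on the full intervals, a contradiction.

Claim (c) follows from (A.6), $\gamma\le c\rho$ and $|z|\le s/\tau+s\tau$. $\blacksquare$

**Theorem 3.** *Let $\mathcal P=\bigcup_{\ell\ge1}\mathcal P_\ell$ be a countable union of classes (2) satisfying (A.1)–(A.4). Then there are continuous $g,\sigma,\rho$ such that, for every plant in $\mathcal P$, the closed loop with (3) has the following properties.*

*(i) From every initial state $(x,z,w)$, the solution is unique in forward time, is bounded, and reaches an equilibrium $(0,0,w_\infty)$ in finite time.*

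*(ii) The closed loop is OFTS with the output $(x,z,u)$.*

*If (A.5) and (A.6) also hold, then for any $T_*>0$ the controller can be chosen so that, in addition:*

*(iii) The closed loop is OFxTS with this output. For plants in $\mathcal P_\ell$, the settling time is at most $2^{\ell-1}T_*$.*

**Proof of Theorem 3.** We call the setting of (iii) the fixed-time case. Otherwise put $T_*=1$. Let $\tau_j=2^{-j}\min\{1,T_*\}/16$ for $j\ge0$.

For $i\ge1$, let $\ell(i)$ be the integer for which $i/2^{\ell(i)-1}$ is odd. Any $2^\ell$ consecutive positive integers contain one with $\ell(i)=\ell$.

*Step 1: construction.* For $w\le0$, put $g=0$ and $\sigma(w)=4\tau_0^{-1}(1+|w|)\sqrt{|w|}$. Since $\dot w\ge\sigma(w)$, the clock spends at most $\tau_0$ on the negative half-line.

The positive half-line is divided into *cells* $[e_j,e_{j+1}]$, $j\ge1$, with $e_1=0$. At the points $e_j$ we put $\sigma=0$ and $g=0$.

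To *install* a block $\pi$ with duration $\tau$ and bound $M$ at a point $a$ means to set
$$\sigma(w)=s:=\rho(M),\qquad g(w,\eta)=\pi\big((w-a)/s,\eta\big),\qquad w\in[a,a+s\tau].$$
Outside the installed blocks, $g=0$.

Cell $j$ begins with infinitely many small blocks accumulating at $e_j$. Their speeds $s_i$, which depend on $j$, are defined recursively from $s_1=1$:

- Given $s_i$, Lemma 3(a) provides a block $\pi_i$ for $\mathcal P_{\ell(i)}$ with duration $\tau_j$, bound $\rho^{-1}(s_i)$ and some radius $r_i$.
- Choose $\varepsilon_i>0$ such that, in this class, trajectories with $v=0$ starting in $\bar B_{\varepsilon_i}$ stay in $\bar B_{r_i}$ for the time $\tau_j$.
- Put $R_i=i$. In the fixed-time case, increase $R_i$ to at least the radius in Lemma 6(c) for this class and $\tau_j$.
- Choose $s_{i+1}\in(0,s_i/2]$ small enough for Lemma 6(b) with the data $R_i,\tau_j,\varepsilon_i$ and, in the fixed-time case, for Lemma 6(c).

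Put $a_i=e_j+3\tau_j\sum_{k>i}s_k$ for $i\ge0$, and $b_j=a_0$. Then $a_i-e_j\le s_{i+1}$. Divide *segment $i$*, the interval $[a_i,a_{i-1})$, into three equal parts. On the first, $\sigma=s_i$. On the second, install $\pi_i$. On the third, let $\sigma$ increase linearly to $s_{i-1}$. The value $s_0\ge1$ is specified next. Whatever this value is, each segment is crossed in time at most $3\tau_j$.

At $b_j$, install a large block for $\mathcal P_{\ell(j)}$ from Lemma 5. Its radius $\bar r_j$ will be chosen in Step 4. In the fixed-time case, take its duration at most $\tau_j$. Increase its bound $M$ until $s_0:=\rho(M)\ge1/\tau_j$.

End the cell with an interval of length $s_0\tau_j$ on which
$$\sigma(w)=\sqrt{s_0(e_{j+1}-w)/\tau_j}.$$
This interval is crossed in time at most $2\tau_j$. Each cell has length at least one, so $e_j\ge j-1$.

The function $\sigma$ is continuous and vanishes exactly at the points $e_j$. Moreover,

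$$|g(w,\eta)|\le\sigma(w),\qquad g(w,\eta)=0\ \text{ if }\ \eta=0\ \text{ or }\ \rho(|\eta|)\ge\sigma(w).\tag{7}$$

The blocks vanish at their ends, so (7) shows that $g$ is continuous.

*Step 2: uniqueness.* It suffices to prove local forward uniqueness at each point.

If $\sigma(w(0))>0$, use $w$ as the independent variable. By Definition 2, the equations for $(\xi,t)$ are locally Lipschitz in $\xi$ on a right neighborhood of $w(0)$. This gives uniqueness.

Now let $w(0)=e_j$. There are three cases.

*Case $\eta(0)\ne0$.* Near the initial point, $g=0$ and $\dot w=\rho(|\eta|)$. The system is locally Lipschitz there.

*Case $\xi(0)=0$.* The function $\sigma$ is nondecreasing on $[e_j,b_j]$. By (7) and Gronwall's inequality, $|\xi(t)|\le ct\,\sigma(w(t))$ for small $t$. Hence $\dot w=\sigma(w)$ for small $t$. Each segment contributes at least $2\tau_j$ to $\int dw/\sigma$, so this integral diverges at $e_j$ from the right. Therefore $w$ stays at $e_j$, and $\xi$ stays at zero.

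*Case $\eta(0)=0$, $\xi(0)\ne0$.* Let $\zeta(t)$ be the value of $|\eta|$ along the trajectory with $v=0$. The function $\zeta^2$ is analytic, and it is not identically zero by (A.2). So $\zeta$ is increasing for small $t$.

Suppose that a closed-loop solution has $v(t)\ne0$ at a small time $t$. Then $w(t)$ lies in the middle part of a segment $i$, and $|\eta(t)|\le s_i$ by (7). On $[0,t]$ we have $|v|\le s_i$, so $\big||\eta|-\zeta\big|\le cs_i$. Monotonicity of $\zeta$ now gives $|\eta|\le(2c+1)s_i$, and hence $\dot w\le c's_i$, on $[0,t]$. The constants do not depend on $i$ or $t$.

The clock has crossed the first part of segment $i$, whose length is $s_i\tau_j$. Thus $t\ge\tau_j/c'$. Consequently $v=0$ for small $t$, and $\xi$ is unique.

The clock then satisfies $\dot w=\max\{\sigma(w),\rho(\zeta(t))\}>0$ for small $t>0$. Its inverse function solves
$$\frac{dt}{dw}=\frac1{\max\{\sigma(w),\rho(\zeta(t))\}}.$$
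The right-hand side is nonincreasing in $t$. The squared difference of two inverse functions is therefore nonincreasing in $w$. It tends to zero as $w\downarrow e_j$, so it vanishes. Uniqueness is proved.

Three consequences will be used.

- By (7) and Lemma 6(a), a solution cannot escape in finite time while $w$ is bounded.
- Once $\xi=0$, it remains zero, and $w$ stops at one of the points $e_j$ in finite time, no later than the end of the current cell.
- If $w$ reaches the start of a block for the plant's class and $\xi$ is within its radius, then $\xi=0$ at the end of the block. Indeed, the trajectory in Definition 2 has $\rho(|\eta|)\le s$. Together with $\dot w=s$ it solves the closed-loop equations, so it is the solution.

*Step 3: time spent among the small blocks.* Let the plant belong to $\mathcal P_\ell$, and let $w(t_0)\in[e_j,b_j)$. Put $R=0$ in the fixed-time case and $R=|\xi(t_0)|$ otherwise. We claim that $\xi=0$ or $w=b_j$ occurs no later than

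$$t_0+3(2^\ell+2+R)\tau_j.\tag{8}$$

Suppose that neither has occurred by $t_1=t_0+2\tau_j$. If $w(t_1)=e_j$, then $\eta=0$ and $v=0$ on $[t_0,t_1]$, contrary to (A.2). So $w(t_1)$ lies in a segment $i_1$. If $i_1\le2^\ell+R$, the clock reaches $b_j$ by the time (8).

Otherwise choose $i\in[i_1-2^\ell,i_1-1]$ with $\ell(i)=\ell$. Then $i>R$. The clock reaches $a_i$ at a time $t_2\le t_1+3\cdot2^\ell\tau_j$. Since $a_i-e_j\le s_{i+1}$, the trajectory is $s_{i+1}$-quiet on $[t_0,t_2]$. The length of this interval is at most $2^{\ell-1}\le i\le R_i$.

At some time in $[t_0,t_0+\tau_j]$ we have $|\xi|\le R_i$. In the fixed-time case this follows from Lemma 6(c), and otherwise it holds at $t_0$. Lemma 6(b), applied from that time, gives $|\xi(t_2)|\le\varepsilon_i$. The state therefore enters the block $\pi_i$ within its radius, and $\xi=0$ by the time $t_2+2\tau_j$. This proves the claim.

*Step 4: the radii of the large blocks.* Suppose that the cells before $j$ have been constructed. Consider plants in $\mathcal P_{\ell(j)}$ and initial states with $|\xi(0)|\le j$ and $-j\le w(0)\le e_j$.

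Before reaching $b_j$, the clock passes through finitely many regions: the negative half-line, the intervals $[e_k,b_k]$ for $k\le j$, and the intervals $[b_k,e_{k+1}]$ for $k<j$. By Steps 1 and 3, the time spent in each region with $\xi\ne0$ is bounded in terms of $|\xi|$ at entry. Lemma 6(a) then bounds $\xi$ in that region.

Induction gives a bound on $|\xi|$ up to the arrival at $b_j$, and a bound on the time spent with $\xi\neq0$ until then. These bounds do not depend on the value $s_0\ge1$ of cell $j$. Take $\bar r_j$ to be this bound on $|\xi|$. This completes the recursive construction.

*Step 5: stability.* Fix a plant in $\mathcal P_\ell$ and $R>0$. Choose $j\ge R+1$ with $\ell(j)=\ell$. By Steps 2 and 4, every solution with $|(\xi(0),w(0))|\le R$ has $\xi=0$ no later than the end of the large block of cell $j$. These solutions are uniformly bounded, with $w\le e_{j+1}$. Their settling times have a finite supremum $T(R)$. This proves (i).

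Let $\alpha(R)$ be the supremum of $|(\xi(t),u(t))|$ over these solutions and all $t\ge0$. Forward uniqueness implies continuous dependence on $[0,T(1)]$, and the origin is an equilibrium. Hence $\alpha(R)\to0$ as $R\to0$. Also,
$$|(\xi(t),u(t))|\le\alpha(R)e^{T(R)}e^{-t}.$$
The factor $\alpha(R)e^{T(R)}$ is nondecreasing and tends to zero with $R$, so it has a majorant in $\mathcal K$. This proves (ii).

In the fixed-time case, (8) shows that the time spent in cell $j$ with $\xi\ne0$ is at most $(3\cdot2^\ell+9)\tau_j$. Every settling time is therefore at most
$$\tau_0+(3\cdot2^\ell+9)\sum_{j\ge1}\tau_j=(3\cdot2^\ell+10)\tau_0\le2^{\ell-1}T_*.$$
This proves (iii). $\blacksquare$

**Remark 1.** The controller state is arbitrary, so no reset is needed after a jump of the plant state or a change of the plant within $\mathcal P$. If $\mathcal P$ consists of one known plant, Theorem 3 is a global separation principle in the sense of output stability.

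### E. Examples and Limitations

**Example 1.** Let $\mathcal P$ consist of all controllable and observable linear plants with $m$ inputs and $p$ outputs. Classes are obtained by fixing $n$ and an integer $k$, and requiring $|A|,|B|,|C|\le k$ and $W_c,W_o\ge I/k$.

Assumptions (A.1)–(A.3) are clear, and (6) gives (A.4) and (A.5). The estimate $\int_0^\tau|Ce^{At}x|\,dt\ge c|x|$, uniform over a class, gives (A.6). Thus one controller with two states regulates all these plants, of all orders, in fixed time.

No other linear plant can be included. A nonzero uncontrollable component never vanishes. Neither does a nonzero unobservable state when the controller starts at rest.

**Example 2.** Consider (1) with $y=x$ and any analytic $\phi$ with $\phi(0)=0$. Let $\theta\in\mathbb R^q$ and the controllable pair $(A,B)$ all be unknown. Cancelling the nonlinearity and using (6) verifies (A.4) and (A.5) for each plant. Theorem 3 gives OFxTS without a parameter bound or a growth condition. The designs of [1] also allow nonanalytic regressors, which are not covered here.

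**Example 3.** Consider
$$\dot x_i=b_ix_{i+1}+\phi_i(x_1,\dots,x_i),\qquad i=1,\dots,n,\qquad x_{n+1}=u.$$
The constants $b_i\ne0$ have unknown signs, and the $\phi_i$ are unknown polynomials of unknown degrees with $\phi_i(0)=0$. These plants are globally feedback linearizable, so (A.4) and (A.5) hold. For $y=x$, one controller gives OFxTS for all of them.

If the $\phi_i$ depend only on $x_1$, the measurement $y=x_1$ suffices, and $n$ may also be unknown. Indeed, the plant is then an observable linear system forced by $u$ and by functions of $y$. This gives (A.2), (A.3) and (A.6), with $\gamma(s)=s+s^k$ for degrees at most $k$.

**Example 4.** Let $\dot x_1=\theta_1\sin x_2$, $\dot x_2=\theta_2u$ and $y=x$, where $\theta_1\theta_2\ne0$. Backstepping from $x_2=-\operatorname{sign}(\theta_1)\arctan x_1$ gives (A.4), so one controller achieves OFTS. Since $|\dot x_1|\le|\theta_1|$, no controller achieves OFxTS. Thus (A.5) cannot simply be omitted from (iii).

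Two other features of Theorem 3 cannot be improved, even with more controller states.

**Theorem 4.** *Consider any continuous time-invariant output feedback of any finite dimension.*

*(a) It cannot make the origin of the whole closed loop asymptotically stable for both plants $\dot x=\pm u$, $y=x$.*

*(b) It cannot achieve OFxTS of the plant state, with a common settling-time bound, for all minimal single-input single-output linear plants of order at most two.*

**Proof of Theorem 4.** (a) The two closed-loop vector fields differ by the sign of one component, so their indices at the origin are opposite. An asymptotically stable equilibrium in $\mathbb R^N$ has index $(-1)^N$ [23].

(b) Suppose that $T$ is a common bound. The plant
$$\dot x_1=u,\qquad\dot x_2=-x_2+\varepsilon u,\qquad y=x_1+\varepsilon x_2$$
is minimal for $\varepsilon\ne0$. Start it at $x=(0,1)$, with a fixed controller state. For $\varepsilon=0$, the closed loop consists of the forward complete loop around the integrator and the equation $\dot x_2=-x_2$. Hence $x_2(T+1)\ne0$. By Theorem 2, the same holds for small $\varepsilon\ne0$, a contradiction. $\blacksquare$

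## V. Conclusions

For countable unions of compact analytic families satisfying (A.1)–(A.3), stabilizability of each plant by state feedback is enough for global adaptive finite-time regulation by output feedback. Two controller states suffice. Under (A.5) and (A.6), the regulation is fixed-time, with a bound that in general must depend on the plant.

The result establishes solvability and is not a practical design. Some constants come from compactness arguments, gains and transients may be very large, and nothing is claimed under measurement noise or for plants outside $\mathcal P$. Open directions include noise-tolerant designs, nonanalytic plants, uncontrollable linearizations, and whether one controller state is enough.

## References

[1] K. Zimenko, D. Efimov and A. Polyakov, *Adaptive finite-time and fixed-time control design using output stability conditions*, Int. J. Robust Nonlinear Control, vol. 32, pp. 6361–6378, 2022; arXiv:2105.07893.

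[2] Y. Hong, J. Wang and D. Cheng, *Adaptive finite-time control of nonlinear systems with parametric uncertainty*, IEEE Trans. Automatic Control, vol. 51, pp. 858–862, 2006.

[3] Z.-Y. Sun, Y. Shao and C.-C. Chen, *Fast finite-time stability and its application in adaptive control of high-order nonlinear system*, Automatica, vol. 106, pp. 339–348, 2019.

[4] Q. Meng, Q. Ma and Y. Shi, *Adaptive fixed-time stabilization for a class of uncertain nonlinear systems*, IEEE Trans. Automatic Control, vol. 68, pp. 6929–6936, 2023.

[5] P. Ning, C. Hua, K. Li and R. Meng, *Adaptive fixed-time control for uncertain nonlinear cascade systems by dynamic feedback*, IEEE Trans. Systems, Man, and Cybernetics: Systems, vol. 53, pp. 2961–2970, 2023.

[6] C.K. Paul, K. Nath, I.N. Kar, D. Efimov and R. Ushirobira, *Robust fixed-time model reference adaptive control*, arXiv:2604.20234, 2026.

[7] I. Karafyllis, M. Kontorinaki and M. Krstic, *Adaptive control by regulation-triggered batch least-squares estimation of non-observable parameters*, arXiv:1811.10833, 2018.

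[8] R.D. Nussbaum, *Some remarks on a conjecture in parameter adaptive control*, Systems & Control Letters, vol. 3, pp. 243–246, 1983.

[9] B. Mårtensson, *The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization*, Systems & Control Letters, vol. 6, pp. 87–91, 1985.

[10] A. Ilchmann, *Universal adaptive stabilization of nonlinear systems*, Dynamics and Control, vol. 7, pp. 199–213, 1997.

[11] J.-M. Coron, *On the stabilization of controllable and observable systems by an output feedback law*, Math. Control Signals Systems, vol. 7, pp. 187–216, 1994.

[12] A. Teel and L. Praly, *Global stabilizability and observability imply semi-global stabilizability by output feedback*, Systems & Control Letters, vol. 22, pp. 313–325, 1994.

[13] H. Shim and A.R. Teel, *Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback*, Automatica, vol. 39, pp. 441–454, 2003.

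[14] F. Mazenc, L. Praly and W.P. Dayawansa, *Global stabilization by output feedback: examples and counterexamples*, Systems & Control Letters, vol. 23, pp. 119–125, 1994.

[15] P.P. Khargonekar, K. Poolla and A. Tannenbaum, *Robust control of linear time-invariant plants using periodic compensation*, IEEE Trans. Automatic Control, vol. 30, pp. 1088–1096, 1985.

[16] D.E. Miller, *Near optimal LQR performance for a compact set of plants*, IEEE Trans. Automatic Control, vol. 51, pp. 1423–1439, 2006.

[17] A. Scheinker and M. Krstic, *Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions*, IEEE Trans. Automatic Control, vol. 58, pp. 1107–1122, 2013.

[18] J.-M. Coron and H.-M. Nguyen, *Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach*, Arch. Rational Mech. Anal., vol. 225, pp. 993–1023, 2017.

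[19] H.J. Sussmann, *Existence and uniqueness of minimal realizations of nonlinear systems*, Math. Systems Theory, vol. 10, pp. 263–284, 1977.

[20] P.A. Ostrand, *Dimension of metric spaces and Hilbert's problem 13*, Bull. Amer. Math. Soc., vol. 71, pp. 619–622, 1965.

[21] D. Angeli and E.D. Sontag, *Forward completeness, unboundedness observability, and their Lyapunov characterizations*, Systems & Control Letters, vol. 38, pp. 209–217, 1999.

[22] A.F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[23] M.A. Krasnosel'skii and P.P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*, Springer, 1984.
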